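# Sparse Group Selection From a Failed Initial Estimate: The Exact Threshold of the Co-adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Co-adaptive Lasso fits a Lasso, pools the fitted coefficients within groups, and uses the result to weight a second Lasso. Its theory assumes that the first fit is accurate. We ask how good that fit really has to be, and give a sharp answer for Gaussian designs. Below an explicit sample size, some relevant group is absent from the entire Lasso path. Above it, the weights separate the relevant groups from all others, even when no Lasso fit estimates the signal better than zero does. For $s$ standard normal coefficients filling groups of size $d$, among $p$ covariates, the noiseless recovery threshold under polynomial scaling is $s\max\{1,\log(p/s)/\log d-1\}$. Two Lassos on the same data can therefore succeed with $(1+o(1))s$ observations, half of what the Group Lasso needs.

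## 1 Introduction

Suppose that we observe $X\in\mathbb R^{n\times p}$ and
$$Y=X\beta+\sigma X_0,$$
where $X_0$ is a noise vector and $\beta$ has $s$ non-zero entries. For a standard Gaussian design with $s\ll p$, even noiseless recovery by the Lasso [Tibshirani, 1996] takes about $2s\log(p/s)$ observations [Donoho and Tanner, 2009]. If the non-zero entries lie in a few known groups, the Group Lasso [Yuan and Lin, 2006] can manage with fewer.

Fang [2011] proposed a way to use groups with only a Lasso solver. The Co-adaptive Lasso computes an initial Lasso, which we call the *pilot*. It then penalises each covariate in inverse proportion to the norm of the pilot on its group. Fang's guarantees rest on restricted eigenvalue conditions, so they apply only where the Lasso already works. Complete failure of the pilot is named there as a case favouring the Group Lasso.

Yet a group weight uses very little of the pilot. A few selected covariates in each relevant group might suffice, however many are missed. This suggests our question: *how badly can the pilot fail before the Co-adaptive Lasso does?*

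Several earlier results come near it. Khajehnejad et al. [2011] showed that a two-step reweighted method succeeds somewhat beyond the $\ell_1$ threshold, where the pilot is still approximately correct. Kaushik et al. [2024] found exact asymptotics for group-reweighted least squares, with bounded groups and fresh data at each step. Bayati and Montanari [2012] and Miolane and Montanari [2021] describe the empirical distribution of the Lasso when $n$ and $p$ are proportional, but this does not resolve the rare selections that matter here. The closest mechanism is in Su [2018], who located the first false selection on the Lasso path by comparing extreme correlations of true and null covariates. That work treats equal coefficients, with $n$ within logarithmic factors of $p$.

Our contribution is an exact threshold for the unmodified two-stage estimator, allowing unequal coefficients and noise, and without sample splitting. Its lower bound holds simultaneously for all tuning parameters. To our knowledge, this is the first recovery guarantee for the method from a pilot that captures a vanishing fraction of the signal.

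Section 2 gives definitions, and Section 3 gives the main results and comparisons. Section 4 states the properties of the two stages. Section 5 treats very large groups, and Section 6 lists what remains open. Proofs are in the Appendix.

## 2 Notation and Definitions

The columns $X_1,\dots,X_p$ and the vector $X_0$ are independent $N(0,I_n)$, and $\bar X=(X_0,X)$. We allow $\sigma=0$. The vector $\beta\ne0$ is deterministic unless stated otherwise.

The covariates form $q$ disjoint groups of size $d$. Let $S$ be the support of $\beta$, with $s=|S|$. A group meeting $S$ is *relevant*. There are $k$ relevant groups, with union $\tilde S$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_n=\|\cdot\|/\sqrt n$. The largest and smallest entries of $w$ on a set $T$ are $w_T^+$ and $w_T^-$. Soft thresholding at $\lambda$ is $\operatorname{soft}(\cdot,\lambda)$. The variable $Z$ is standard normal, with upper tail $\bar\Phi$.

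Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. The numbers $\epsilon,\kappa\in(0,1)$ are fixed. Positive constants $c,C$ may depend on the constants in the hypotheses. Put
$$L=\log(p/n),\qquad \ell=\lceil\log^2p\rceil .$$

**Definition 2.1** [Fang, 2011]. The pilot, the weights and the Co-adaptive Lasso are
$$\hat\beta^{(l)}_\lambda=\arg\min_b\tfrac12\|Y-Xb\|_n^2+\lambda\|b\|_1,\qquad w_j=\sqrt d\,/\|\hat\beta^{(l)}_{\lambda,G}\|\quad(j\in G),$$
$$\hat\beta^{(c)}=\arg\min_b\tfrac12\|Y-Xb\|_n^2+\mu\sum_jw_j|b_j|.$$
An infinite weight imposes $b_j=0$.

When $\sigma=0$ we use the limit $\mu\downarrow0$. We say that $w$ *recovers* $\beta$ if $\beta$ is the unique minimiser of $\sum_jw_j|b_j|$ subject to $Xb=Y$.

### 2.1 The height of a group

**Condition A.** We have $s\le n$, $p^\kappa\le n$ and $nd\le p^{1-\kappa}$.

This gives $L\ge\kappa\log p$, and
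$$a_i:=\sqrt{(\log i)/L}\le1-\kappa/2\qquad(1\le i\le d).$$

**Definition 2.2.** For a subset $J$ of a group, let $\beta_{J,(i)}$ be the $i$th largest absolute entry of $\beta_J$. The *height* of $J$ is
$$h(J)=\max_{1\le i\le|J|}\frac{\beta_{J,(i)}}{1-a_i}.$$
Let $h$ be the smallest height of a relevant group. Define
$$\tau^2(\lambda)=\sigma^2+\sum_j\min(\beta_j^2,\lambda^2),\qquad N_1=\frac{2L\,\tau^2(h)}{h^2},$$
$$N_2=\min_{\theta\ge0}\Big\{s(1+\theta^2)+(|\tilde S|-s)\,E(|Z|-\theta)_+^2\Big\}.$$

Informally, the pilot soft-thresholds $\beta$ plus noise of standard deviation $\tau(\lambda)/\sqrt n$, and its threshold cannot fall below $\sqrt{2L}$ standard deviations. Among $i$ coefficients, the luckiest gains $\sqrt{2\log i}$ standard deviations, which is a fraction $a_i$ of that threshold. The height is thus the largest such threshold at which a group is noticed.

The number $N_2$ is the usual $\ell_1$ threshold when $\tilde S$ is known [Chandrasekaran et al., 2012; Amelunxen et al., 2014]. It lies between $s$ and $|\tilde S|$.

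### 2.2 Conditions on the signal

**Condition B.** We have $d\ge\ell$ and
$$\min_{G\text{ relevant}}\ \max_{\ell\le i\le d}\frac{\beta_{G,(i)}}{1-a_i}\ge(1-o(1))h.$$

**Condition C.** All relevant groups have the same sorted absolute coefficients.

Condition B says that $h$ does not depend on a handful of exceptional coefficients. It holds, for example, if the $\ell$ largest magnitudes within each relevant group are asymptotically equal. Different groups may have arbitrarily different strengths. Condition C is used only to go below $|\tilde S|$ observations.

## 3 Main results

**Theorem 3.1.** *Suppose that Conditions A and B hold.*

*(a) If $n\le(1-\epsilon)N_1$, there is a relevant group $G$ such that, w.h.p., $\hat\beta^{(l)}_{\lambda,G}=0$ for every $\lambda>0$. Hence $\hat\beta^{(c)}_G=0$ for every $\lambda$ and $\mu$.*

*(b) If $n\ge(1+\epsilon)N_1$, there is a deterministic $\lambda$ for which the following hold w.h.p. The pilot selects at least $\ell/4$ covariates in each relevant group and at most $C$ in each other group, and*
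$$0<w^-_{\tilde S}\le w^+_{\tilde S}<\infty,\qquad w^-_{\tilde S^c}\ge c\,(\log p)\,w^+_{\tilde S}.\tag{3.1}$$

*(c) If $n\ge(1+\epsilon)\max(N_1,|\tilde S|)$ and $\sigma=0$, these weights recover $\beta$ w.h.p. If instead $\sigma>0$, then w.h.p. there is a $\mu$ with*
$$\|\hat\beta^{(c)}-\hat\beta^{OLS,\tilde S}\|^2\le\frac{C\sigma^2|\tilde S|}{n\log p},$$
*where $\hat\beta^{OLS,\tilde S}$ is least squares restricted to $\tilde S$.*

The bound in (c) is of smaller order than the error of the oracle least squares estimate itself. With sparsity inside groups, we can also take $n<|\tilde S|$.

**Theorem 3.2.** *Suppose that $\sigma=0$ and Conditions A, B and C hold. If $n\ge(1+\epsilon)\max(N_1,N_2)$, then w.h.p. the co-adaptive weights recover $\beta$ for some $\lambda$. If $n\le(1-\epsilon)\max(N_1,N_2)$, then w.h.p. they recover $\beta$ for no $\lambda$.*

We call $n^*$ *the threshold* if, for each fixed $\epsilon$, these two conclusions hold for $n\sim(1+\epsilon)n^*$ and $n\sim(1-\epsilon)n^*$ respectively. The two kinds of coefficient in Fang's simulations, constant and normal, have very different thresholds.

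**Corollary 3.3.** *Let $\sigma=0$, $s\ge p^\kappa$ and $sd\le p^{1-\kappa}$.*

*(i) If each relevant group has $m\ge\ell$ non-zero coefficients, and all $s$ have the same magnitude, the threshold is*
$$n^*=\max\Big\{2s\big(\sqrt{\log(p/s)}-\sqrt{\log m}\big)^2,\ N_2\Big\}.$$

*(ii) If $d\ge p^\kappa$ and the entries of $\beta_{\tilde S}$ are independent standard normals, independent of $X$, the threshold is*
$$n^*=s\max\Big\{1,\ \frac{\log(p/s)}{\log d}-1\Big\}.$$

**Corollary 3.4.** *Consider the settings of Corollary 3.3.*

*(a) Let $s\le n\le(1-\epsilon)2s\log(p/s)$ in case (i), and $s\le n=O(s)$ in case (ii). Then w.h.p., uniformly in $\lambda$, every $b$ supported within the support of $\hat\beta^{(l)}_\lambda$ satisfies $\|b-\beta\|\ge(1-o(1))\|\beta\|$.*

*(b) Let $n\sim(1-\epsilon)n^*$. Then w.h.p. the following holds for every $\lambda$. If $w\in[0,\infty]^p$ is constant within groups, and takes one common value on all groups where $\hat\beta^{(l)}_\lambda$ vanishes, then $w$ does not recover $\beta$.*

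Part (b) shows that infinite weights are not the cause of failure. Adding a constant to the denominator, changing the norm or trimming cannot lower either threshold.

### 3.1 Comparison to the Lasso

In case (ii), the Co-adaptive Lasso is exact with $O(s)$ observations, while every Lasso fit is asymptotically no better than zero. In case (i) with $m\ge p^\kappa$, the same contrast holds over a range of $n$ of order $s\log p$.

The negative results also add to what is known about the Lasso alone. Wainwright [2009] located the threshold for exact sign recovery. Gamarnik and Zadik [2017] proved that the Lasso is not stable for very sparse binary signals when $n\le cs\log p$, for a range of $\lambda$. For equal magnitudes at polynomial sparsity, the proof of Corollary 3.4 gives a stronger form of failure, up to the sharp constant. Below $2s\log(p/s)$, all but $o(s)$ true covariates never appear anywhere on the path.

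### 3.2 Comparison to the Adaptive Lasso

The Adaptive Lasso [Zou, 2006] with a Lasso pilot keeps the pilot's zeros. By Corollary 3.4(a), it too is no better than zero in these ranges. Pooling the weights therefore changes the relative error from at least $1-o(1)$ to exactly zero.

### 3.3 Comparison to the Group Lasso

Let $\sigma=0$, $k=o(q)$ and $d/\log q\to\infty$. Rao et al. [2011] show that $k(\sqrt{2\log(q-k)}+\sqrt d)^2+kd=(2+o(1))kd$ observations suffice for the Group Lasso.

The factor two is familiar, and is necessary. Take $n=O(kd)$ and put $u_G=\beta_G/\|\beta_G\|$. Optimality of $\beta$ requires a vector $v$ with $X_{\tilde S}'v=u$ and $\|X_G'v\|\le1$ for all $G$. The first requirement almost surely forces $n\ge kd$ and $\|v\|^2\ge u'(X_{\tilde S}'X_{\tilde S})^{-1}u$, which is distributed as $k/\chi^2_{n-kd+1}$. The second gives $(1-o(1))p\|v\|^2\le\|X'v\|^2\le q$ w.h.p. Together they give $n\ge(2-o(1))kd$.

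For normal coefficients, the Co-adaptive Lasso therefore overtakes the Group Lasso at $d=(p/s)^{1/3}$. From $d=(p/s)^{1/2}$ onwards it needs half as many observations, one per unknown. For constant coefficients filling their groups, in the range of Corollary 3.3, it loses by a factor of order $\log p$.

The ordering also reverses between constant and normal coefficients in Scenario 2 of Fang [2011], although that experiment is far from asymptotic. Message passing with block James–Stein shrinkage is another way to approach one observation per unknown, in the proportional regime with large blocks [Donoho et al., 2013].

## 4 Detailed properties

### 4.1 Groups missed by the whole path

The scaled residual $(Y-X\hat\beta^{(l)}_\lambda)/(n\lambda)$ is the projection of $Y/(n\lambda)$ onto $\{v:\|X'v\|_\infty\le1\}$. We first bound this polytope, by a version of the inradius estimate of Gluskin [1989].

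**Lemma 4.1.** *Assume Condition A, fix $\gamma>0$, and put $\rho=(1+\gamma)/\sqrt{2L}$. W.h.p., every $v$ satisfying $|X_j'v|\le1$ for all $j$ outside some collection of at most $n$ groups has $\|v\|\le\rho$.*

The next lemma bounds the increments of the residual path by those of a Brownian motion. As a result, controlling all $\lambda$ costs little more than controlling one.

**Lemma 4.2.** *Let $v(\lambda)$ be the projection of $Y/(n\lambda)$ onto a closed convex set. For $\lambda_1<\lambda_2$,*
$$\|v(\lambda_1)-v(\lambda_2)\|^2\le\|v(\lambda_1)\|^2-\|v(\lambda_2)\|^2.$$

**Lemma 4.3.** *Assume Condition A. Let $J$ be a subset of a group with $\beta_J\ne0$, $\|\beta_J\|_\infty=o(\|\beta_J\|)$ and*
$$n\le(1-\epsilon)\,2L\,\tau^2(h(J))/h(J)^2.$$
*Then w.h.p. $\hat\beta^{(l)}_{\lambda,J}=0$ for all $\lambda>0$.*

The difficulty lies in small $\lambda$, where the pilot nearly interpolates. We handle it through an exact conditional law for the residual correlations, together with a monotonicity theorem of Efron [1965].

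### 4.2 Separation of group weights

The next lemma holds for every signal, and does not require the pilot to be consistent. Its form is suggested by Bayati and Montanari [2012]. Its proof leaves out one covariate at a time, as in Javanmard and Montanari [2018].

**Lemma 4.4.** *Let $p^\kappa\le n\le p$. For deterministic $\lambda$, put $\nu=\tau(\lambda)/\sqrt n$ and $t=\lambda/\nu$, and suppose that $t\ge\sqrt{2L}+\epsilon\sqrt{\log p}$. Let $H=\{j:|\beta_j|>\epsilon\lambda/20\}$.*

*(a) On an enlarged probability space there is $g\sim N(0,I_p)$ such that, w.h.p., $\hat\beta^{(l)}_\lambda=\operatorname{soft}(\hat z,\lambda)$ with*
$$\|\hat z-\beta-\nu g\|_\infty\le C\Big(\frac\lambda{\log p}+\nu\sqrt{\frac{|H|\log p}n}\Big)=o(\lambda).$$

*(b) W.h.p., for every group $G$, the norm $\|\hat\beta^{(l)}_{\lambda,G}\|$ is within $C\lambda$ of its median.*

### 4.3 Second stage recovery

The weights depend on the data, so we need statements that are uniform in $w$.

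**Lemma 4.5.** *Let $n\ge p^\kappa$. Each statement below holds w.h.p., simultaneously for all the weights described.*

*(a) If $n\ge(1+\epsilon)|\tilde S|$, the conclusions of Theorem 3.1(c) hold for every $w$ satisfying (3.1).*

*(b) If $\sigma=0$ and $n\ge(1+\epsilon)N_2$, every $w$ satisfying (3.1) and $w^+_{\tilde S}\le(1+C/\log p)w^-_{\tilde S}$ recovers $\beta$.*

*(c) Suppose that $\sigma=0$ and each relevant group has the same number $m\to\infty$ of non-zero coefficients. If $n\le(1-\epsilon)N_2$, no $w\in[0,\infty]^p$ that is constant within groups recovers $\beta$.*

## 5 Large groups

Condition A requires more groups than observations. In the opposite regime, for signals spread reasonably evenly, the pilot is no obstacle.

**Theorem 5.1.** *Let $n\le p$ and $nd\ge p^{1+\kappa}$, and rescale so that $\sigma^2+\|\beta\|^2=n$. Suppose that $\sum_j\beta_j^4=O(n)$ and that each relevant group has at least $\kappa d$ coefficients of magnitude at least $\kappa$. Then (3.1) holds w.h.p. at $\lambda=\sqrt{2\log d}$. If also $n\ge(1+\epsilon)|\tilde S|$, the conclusions of Theorem 3.1(c) hold.*

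In particular, let $\sigma=0$, $sd\ge p^{1+\kappa}$ and $s\le p/2$. For both constant and normal coefficients filling their groups, $(1+\epsilon)s$ observations then suffice.

## 6 Discussion

The Co-adaptive Lasso needs its pilot to notice each relevant group, and this can happen long before the pilot estimates anything.

Our results concern independent Gaussian covariates and disjoint groups of equal size. As in Fang [2011], the positive results establish that good tuning parameters exist, and we have not shown that cross-validation finds them. We also leave open the boundary $nd=p^{1+o(1)}$, and the exact threshold below $|\tilde S|$ without Condition C. In the latter case, Theorem 3.1(b) still identifies the relevant groups exactly, by counting selected covariates.

## A Appendix: Proofs of theorems

### A.1 Standard facts

Almost surely, the Lasso is unique and has at most $n$ non-zero entries for every $\lambda$ [Tibshirani, 2013]. W.h.p., all entries of $X'X/n-I$ are $O(\sqrt{\log p/n})$, and $\|X_S\|\le3\sqrt n$ if $s\le n$. For $x\ge0$, both $P(|Z|>x)$ and $E(|Z|-x)_+^2$ are at most $e^{-x^2/2}$, while $\bar\Phi(x)\ge ce^{-x^2/2}/(1+x)$.

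For a compact set $U$ of unit vectors, put $\omega(U)=E\max_{u\in U}\langle g,u\rangle$ with $g$ standard normal. By Gordon [1988] and Gaussian concentration, each of the following has probability at least $1-2e^{-x^2/2}$:
$$\max_{u\in U}\big|\|Xu\|-\sqrt n\big|\le\omega(U)+1+x,\tag{A.1}$$
$$\min_{\|v\|=1}\max_{u\in U}v'Xu\ge\omega(U)-\sqrt n-x.\tag{A.2}$$

Fix a set $T$. The unit vectors with $\|u_{T^c}\|_1\le i$ have $\omega\le\sqrt{|T|}+i\sqrt{2\log2p}$. Apply (A.1) for the positive integers $i\le\sqrt p+1$, with $x=2\sqrt{\log p}$. W.h.p., for all $u$,
$$\big|\|Xu\|_n-\|u\|\big|\le\sqrt{\frac{|T|}n}\,\|u\|+C\sqrt{\frac{\log p}n}\,\big(\|u\|+\|u_{T^c}\|_1\big).\tag{A.3}$$

Finally, we use the theorem of Efron [1965]. If $T_1,\dots,T_N$ are independent with log-concave densities, and $f$ is bounded, measurable and non-decreasing in each argument, then $E[f(T_1,\dots,T_N)\mid\sum_iT_i=x]$ is non-decreasing in $x$.

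### A.2 Proof of Lemma 4.1

Put $x=\sqrt{2L}/(1+\gamma/2)$. Fix a unit vector $u$ and discard $n$ groups, leaving at least $p/2$ columns. The probability that none of these has $|X_j'u|>x$ is at most $\exp(-p\bar\Phi(x))\le\exp(-np^c)$.

There are at most $q^n$ choices of groups, and the sphere has a $1/n$-net of size at most $(3n)^n$. A union bound covers all of these. Since $\max_j\|X_j\|\le2\sqrt n$ w.h.p., every unit $u$ has a remaining column with $|X_j'u|>x-2/\sqrt n>1/\rho$. ∎

### A.3 Proof of Lemma 4.2

Write $v_i=v(\lambda_i)$ and $u=v_1-v_2$. The projection inequalities are
$$\langle Y/(n\lambda_2)-v_2,u\rangle\le0\le\langle Y/(n\lambda_1)-v_1,u\rangle.$$
Subtracting gives $\langle Y,u\rangle\ge0$. The left inequality then gives $\langle v_2,u\rangle\ge0$, which is equivalent to the claim. ∎

### A.4 Proof of Lemma 4.3

Put $h'=(1+\epsilon/4)h(J)$, $\gamma=\kappa\epsilon/20$ and $\rho=(1+\gamma)/\sqrt{2L}$. Let $v(\lambda)$ be the projection of $Y/(n\lambda)$ onto
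$$K=\{v:|X_j'v|\le1\text{ for all }j\in\{1,\dots,p\}\setminus J\}.$$
It suffices to show that $|X_j'v(\lambda)|<1$ for all $j\in J$ and all $\lambda$. Then $v(\lambda)$ is also the scaled residual of the full Lasso, whose optimality conditions force $\hat\beta^{(l)}_{\lambda,J}=0$.

The path $v(\cdot)$ is continuous and tends to $0$ as $\lambda\to\infty$. By Lemma 4.2 it has at most one point of each norm. By Lemma 4.1 it lies in the ball of radius $\rho$ w.h.p.

Write $\xi=X_J\beta_J$ and $\beta_0=\sigma$. Define $y\in\mathbb R^{p+1}$ by $y_0=\sigma/h'$ and $y_j=\operatorname{sgn}(\beta_j)\min(|\beta_j|/h',1)$ for $j\ge1$. Then $y_J=\beta_J/h'$, and
$$\|y\|^2=\frac{\tau^2(h')}{h'^2}\ge\frac n{(1-\epsilon/2)\,2L}.\tag{A.4}$$

*Step 1: a conditional law.* Fix $r\in(0,\rho]$ and $I\subset\{1,\dots,p\}\setminus J$. Let $\Omega_I$ be the event that the path has a point $V$ of norm $r$ whose tight constraints are exactly those in $I$.

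Removing slack constraints does not change a projection. Hence $\Omega_I$ is the intersection of two events:

1. The path for the constraints in $I$ alone has a point $V$ of norm $r$, at which all of them are tight.
2. $|X_j'V|<1$ for all $j\ge1$ outside $I\cup J$.

The first event, and $V$, are determined by $(Y,X_I)$. Given $(Y,X_I)$, the variables $x_j=X_j'V$ for $j\notin I$, including $j=0$, are distributed as independent $N(0,r^2)$ variables conditioned on the value of
$$T=\sum_{j\notin I}\beta_jx_j.$$
Conditioning also on the second event truncates $x_j$ to $(-1,1)$ for $j\notin J\cup\{0\}$.

Multiplying the joint density by $\exp(T/(h'r^2))$ does not change the law given $T$. So the law of $x$ given $(Y,X_I)$ and $\Omega_I$ is $Q(\,\cdot\mid T=T_0)$ for some $T_0$. Here $Q$ makes the $x_j$ independent $N(\beta_j/h',r^2)$, truncated to $(-1,1)$ for $j\notin J\cup\{0\}$.

*Step 2: two events that rarely occur together.* Define
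$$E_1=\Big\{\sum_{j\in J}\beta_jx_j>\frac{\|\beta_J\|^2}{h'}+4r\|\beta_J\|\sqrt{\log p}\Big\},\qquad E_2=\Big\{\sum_{j\notin I}y_jx_j\le\sum_{j\notin I}y_j^2-\gamma\|y\|^2\Big\}.$$
The Gaussian tail bound gives $Q(E_1)\le p^{-8}$.

Let $M(\theta)$ be the mean of $N(\theta,r^2)$ truncated to $(-1,1)$. This function is odd. Its derivative is the truncated variance divided by $r^2$, so it lies in $[0,1]$. The derivative tends to one uniformly for $|\theta|\le1-\sqrt\rho$ and $r\le\rho$. Thus $M(\theta)\ge(1-o(1))\min(\theta,1)$ for $\theta\ge0$, and $E_Q[y_jx_j]\ge(1-o(1))y_j^2$ uniformly in $j$.

The bound $M'\le1$ also shows that each centred $x_j$ is sub-Gaussian with variance proxy $r^2$. By (A.4),
$$Q(E_2)\le\exp\big(-\gamma^2\|y\|^2/(8r^2)\big)\le e^{-cn}.$$

The variables $\beta_jx_j$ with $\beta_j\ne0$ have log-concave densities. In these variables $E_1$ is increasing and $E_2$ is decreasing. Efron's theorem gives
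$$Q(E_1)\ge Q(E_1\mid T=T_0)\,Q(T\ge T_0),\qquad Q(E_2)\ge Q(E_2\mid T=T_0)\,Q(T\le T_0).$$
Adding these, whatever the value of $T_0$,
$$Q(E_1\cap E_2\mid T=T_0)\le p^{-8}+e^{-cn}.$$
The events $\Omega_I$ are disjoint. So the same bound applies to the probability that the path reaches norm $r$ with both $E_1$ and $E_2$ holding there.

*Step 3: $E_2$ holds along the path.* W.h.p., at every path point $V$ of norm at most $\rho$,
$$|I\cap S|\le\|X_S'V\|^2\le9n\rho^2=o(n).$$
Since $s\le n$, only $e^{o(n)}$ vectors $\tilde y$ arise from $y$ by changing at most $9n\rho^2$ signs in $S$. W.h.p. all of them satisfy $\|\bar X\tilde y\|\le(1+\gamma)\sqrt n\|y\|$.

Suppose that $E_2$ fails at $V$. Take $\tilde y_j=|y_j|X_j'V$ on $I$, and $\tilde y_j=y_j$ elsewhere. Since $|y_j|\ge y_j^2$ on $I$,
$$(1-\gamma)\|y\|^2\le\langle\bar X\tilde y,V\rangle\le(1+\gamma)^2\sqrt{n/(2L)}\,\|y\|.$$
This contradicts (A.4), because $(1-\gamma)/(1+\gamma)^2\ge1-3\gamma>\sqrt{1-\epsilon/2}$.

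Now apply Step 2 at the radii $r^2=i\rho^2/p^2$, $1\le i\le p^2$. W.h.p., $E_1$ fails at each of these radii that the path reaches. The same argument applies with $-V$ in place of $V$. By Lemma 4.2, every path point is within $\rho/p$ of such a point or of $0$. Also $\|\xi\|\le2\sqrt n\|\beta_J\|$ w.h.p., and $\rho\sqrt{\log p}\le C$. Therefore, w.h.p.,
$$\sup_\lambda|\langle\xi,v(\lambda)\rangle|\le\|\beta_J\|^2/h'+C\|\beta_J\|.\tag{A.5}$$

*Step 4: the remaining part of each column.* For $j\in J$, write $X_j=\beta_j\xi/\|\beta_J\|^2+W_j$. The path depends on $X_J$ only through $\xi$. So $W_j$ is independent of the path, and it is centred Gaussian with covariance at most $I_n$.

Condition on a path lying in the ball of radius $\rho$. By Lemma 4.2, the increments of $\langle W_j,v(\lambda)\rangle$ have variance at most that of Brownian increments between the times $\|v(\lambda)\|^2$. The Sudakov–Fernique inequality gives $E\sup_\lambda\langle W_j,v(\lambda)\rangle\le\rho$. By Gaussian concentration,
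$$P\Big(\sup_\lambda|\langle W_j,v(\lambda)\rangle|>\rho(1+x)\Big)\le2e^{-x^2/2}.$$

For the covariate with the $i$th largest magnitude in $J$, take $x=\sqrt{2\log i}+L^{1/4}$. These probabilities sum to at most $2e^{-\sqrt L/2}(1+\log d)\to0$. Combining this with (A.5), w.h.p. every $j\in J$ satisfies
$$\sup_\lambda|X_j'v(\lambda)|\le\frac{\beta_{J,(i)}}{h'}+(1+\gamma)a_i+o(1)\le\frac{1-a_i}{1+\epsilon/4}+(1+\gamma)a_i+o(1)\le1-\frac{\kappa\epsilon}{20}+o(1).\qquad∎$$

### A.5 Proof of Lemma 4.4

Write $\hat\beta=\hat\beta^{(l)}_\lambda$, $\tau=\tau(\lambda)$ and $\gamma=\epsilon/20$. The hypothesis on $t$ gives
$$\nu\sqrt{\log p}\le C\lambda,\qquad |H|\le\tau^2/(\gamma\lambda)^2\le Cn/\log p.$$
In particular, the bound in (a) is $o(\lambda)$. Define
$$b^0=\operatorname{soft}(\beta,\lambda),\quad\zeta=\beta-b^0,\quad\eta=Y-Xb^0,\quad z=b^0+X'\eta/n,\quad\delta=\hat\beta-b^0.$$
All the bounds below hold together w.h.p.

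*Step 1: the Gaussian vector.* We have $\eta=\tau\bar Xf$, where $f=(\sigma,\zeta)/\tau$ is a unit vector. The matrix $\bar X(I-ff')$ is independent of $\eta$. Hence, for some $\bar g=(g_0,g)\sim N(0,I_{p+1})$,
$$\bar X'\eta=f\|\eta\|^2/\tau+\|\eta\|\big(\bar g-f\langle f,\bar g\rangle\big).$$
Since $\|\eta\|_n=\tau(1+O(\sqrt{\log p/n}))$ and $|\langle f,\bar g\rangle|\le\sqrt{\log p}$,
$$|z_j-\beta_j-\nu g_j|\le C(|\zeta_j|+\nu|g_j|)\sqrt{\log p/n}\le C\lambda\sqrt{\log p/n}.\tag{A.6}$$

Let $B=\{j:|g_j|>(1-3\gamma)t\}$ and $A=H\cup B$. We have $(1-3\gamma)t\ge\sqrt{2L}+\frac\epsilon2\sqrt{\log p}$. So $E|B|\le np^{-\epsilon^2/8}$, and $|B|\le n/\log^4p$ by Markov's inequality. From (A.6),
$$\|z_{A^c}\|_\infty\le(1-\tfrac32\gamma)\lambda,\qquad\|(z-\beta)_A\|\le D:=C\nu\sqrt{|H|+n/\log^3p}.\tag{A.7}$$
Note that $D=o(\tau)$ and $D\le C\lambda\sqrt n/\log p$.

*Step 2: size and sparsity of $\delta$.* Compare the objective at $\hat\beta$ and at $b^0$. Using $\zeta\in\lambda\partial\|b^0\|_1$ on $A$, and $b^0_{A^c}=0$, we get
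$$\tfrac12\|X\delta\|_n^2+\gamma\lambda\|\delta_{A^c}\|_1\le D\|\delta\|.$$
It follows that
$$\|\delta_{H^c}\|_1\le\big(\sqrt{|B|}+D/(\gamma\lambda)\big)\|\delta\|\le C\sqrt n\,\|\delta\|/\log p.$$
By (A.3) with $T=H$, any vector $u$ satisfying such a bound has
$$\|Xu\|_n=\big(1+O(1/\sqrt{\log p})\big)\|u\|.\tag{A.8}$$
This includes every $u$ with $O(n/\log^2p)$ non-zero entries outside $H$. Applying (A.8) to $\delta$ shows that $\|\delta\|$ and $\|X\delta\|_n$ are at most $3D$.

We count selected covariates as in Bickel et al. [2009]. Each selected $j\notin A$ has $|X_j'X\delta|/n\ge\gamma\lambda$. Let $F$ be any set of at most $n/\log^{3/2}p$ such indices. Then (A.3) gives $\|X_F\|\le2\sqrt n$, so $\gamma\lambda\sqrt{|F|}\le6D$ and $|F|\le Cn/\log^2p$. This is below the size allowed for $F$, so it bounds the number of all such indices. Thus $\hat\beta$ has at most $Cn/\log^2p$ non-zero entries outside $H$.

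*Step 3: leaving out one covariate.* Fit the Lasso to $Y-\beta_jX_j$ without column $j$. Let $\delta^{(j)}$ be this fit minus $b^0$, with coordinate $j$ set to zero.

In this problem $z_i$ is replaced by $z_i-\zeta_jX_i'X_j/n$. The change is $O(\lambda\sqrt{\log p/n})$ in each coordinate, and $O(\lambda)$ in norm on $A$. So Step 2 applies for all $j$ at once, with $D+C\lambda$ in place of $D$. Since $X_j$ is independent of $X\delta^{(j)}$,
$$|X_j'X\delta^{(j)}|/n\le C(D+\lambda)\sqrt{\log p/n}\quad\text{for all }j.\tag{A.9}$$

Let $u$ be $\delta-\delta^{(j)}$ with coordinate $j$ set to zero. The vector $\hat\beta_{-j}$ is the Lasso fit to $Y-\hat\beta_jX_j$ without column $j$. Monotonicity of the subdifferential therefore gives
$$\|Xu\|_n^2\le(\beta_j-\hat\beta_j)X_j'Xu/n.$$
Polarising (A.8) gives $|X_j'Xu|/n\le C\|u\|/\sqrt{\log p}$. These two bounds and (A.8) imply
$$|X_j'Xu|/n\le C|\beta_j-\hat\beta_j|/\log p.\tag{A.10}$$

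Set $\hat z=\hat\beta+X'(Y-X\hat\beta)/n$. The optimality conditions say that $\hat\beta=\operatorname{soft}(\hat z,\lambda)$. Moreover,
$$\hat z_j-z_j=(1-\|X_j\|_n^2)\delta_j-X_j'X\delta^{(j)}/n-X_j'Xu/n.$$
Both $|\delta_j|$ and $|\beta_j-\hat\beta_j|$ are at most $|\hat z_j-z_j|+C\lambda$. Insert (A.9) and (A.10), and move the term $o(1)|\hat z_j-z_j|$ to the left. Together with (A.6), this proves (a).

*Step 4: concentration.* Let $\Omega$ be the set of matrices $\bar X$ with these properties:

- (A.3) holds with $T=H$;
- the Lasso is unique, with at most $Cn/\log^2p$ non-zero entries outside $H$;
- $\|\hat\beta-\beta\|\le2\tau$ and $\|Y-X\hat\beta\|_n\le2\tau$.

By Step 2, $P(\Omega)\to1$.

Take $\bar X$ and $\bar X^*=\bar X+\Delta$ in $\Omega$, with solutions $b$ and $b+u$. Put $\phi=(\sigma,\beta-b)$ and $e=\bar X\phi$. The two residuals are $e$ and $e+\Delta\phi-X^*u$. Monotonicity of the subdifferential gives
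$$\|X^*u\|^2\le\langle(X^*-X)u,e\rangle+\langle X^*u,\Delta\phi\rangle.$$
By (A.8), $\|u\|\le C\nu\|\Delta\|$. So $\|\hat\beta_G\|$ is $C\nu$-Lipschitz on $\Omega$ in the Frobenius norm.

Extend this function to all matrices with the same Lipschitz constant. Gaussian concentration and a union bound place every $\|\hat\beta_G\|$ within $C\nu\sqrt{\log p}\le C\lambda$ of a deterministic number, w.h.p. Its median lies within the same distance of that number. This proves (b). ∎

### A.6 Proof of Lemma 4.5

Let $R=c\log p$ be the ratio in (3.1).

(a) We follow the second-stage argument of Fang [2011]. If $\|\delta_{\tilde S^c}\|_1\le2\sqrt{|\tilde S|}\,\|\delta\|/R$, then (A.3) with $T=\tilde S$ gives $\|X\delta\|_n\ge c\|\delta\|$.

When $\sigma=0$, any feasible $\beta+\delta$ with no larger objective than $\beta$ satisfies this condition and has $X\delta=0$. Hence $\delta=0$.

When $\sigma>0$, the least squares residual $e$ is orthogonal to $X_{\tilde S}$ and independent of the other columns. So w.h.p. $\|X'e/n\|_\infty\le\mu_0:=3\sigma\sqrt{\log p/n}$. Choose $\mu=2\mu_0/(Rw^+_{\tilde S})$, and put $\delta=\hat\beta^{(c)}-\hat\beta^{OLS,\tilde S}$. Comparing objectives gives
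$$\tfrac12\|X\delta\|_n^2+\mu_0\|\delta_{\tilde S^c}\|_1\le2\mu_0\sqrt{|\tilde S|}\,\|\delta\|/R.$$
The condition above holds, and so $\|\delta\|\le C\mu_0\sqrt{|\tilde S|}/R$.

(b) Rescale so that $w^-_{\tilde S}=1$, and put $\alpha=C/\log p$. If recovery fails, $\ker X$ meets the deterministic set
$$U=\big\{u:\|u\|=1,\ \langle\operatorname{sgn}\beta,u\rangle+\|u_{\tilde S\setminus S}\|_1+R\|u_{\tilde S^c}\|_1\le\alpha\sqrt s\big\}.$$
Let $\theta_*$ attain $N_2$, and put $\theta=\theta_*+2\sqrt{\log p}/R=\theta_*+o(1)$.

Consider any $y$ equal to $\operatorname{sgn}\beta$ on $S$, bounded by $1$ on $\tilde S\setminus S$, and bounded by $R$ elsewhere. For $u\in U$ we have $\langle g,u\rangle\le\|g-\theta y\|+\theta\alpha\sqrt s$. Also,
$$E\min_y\|g-\theta y\|^2\le s(1+\theta^2)+(|\tilde S|-s)E(|Z|-\theta)_+^2+1/p\le(1+o(1))N_2.$$
Thus $\omega(U)\le(1+o(1))\sqrt{N_2}$. By (A.1), $\ker X$ misses $U$ w.h.p.

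(c) An infinite weight on a relevant group prevents recovery. So does $w_{\tilde S}=0$, because $n<|\tilde S|$. In all other cases, optimality of $\beta$ requires a vector $v\ne0$ with $X_{\tilde S}'v$ in the closed convex cone
$$\mathcal K=\prod_{G\text{ relevant}}\{\theta y:\theta\ge0,\ y\in\partial\|\beta_G\|_1\}.$$

For a standard normal vector $g$, the squared distance from $g_G$ to its factor is $\min_{\theta\ge0}f(\theta)$, where
$$f(\theta)=\sum_{j\in G\cap S}(g_j\operatorname{sgn}\beta_j-\theta)^2+\sum_{j\in G\setminus S}(|g_j|-\theta)_+^2.$$
We have $Ef(\theta_*)=N_2/k$ and $Ef'(\theta_*)=0$. By independence,
$$Ef'(\theta_*)^2\le4m+4(d-m)E(|Z|-\theta_*)_+^2\le4N_2/k.$$
The function $f$ is $2m$-strongly convex, so $\min f\ge f(\theta_*)-f'(\theta_*)^2/(4m)$. Summing over groups gives $E\operatorname{dist}^2(g,\mathcal K)\ge(1-1/m)N_2$.

Let $U$ be the set of unit vectors in the polar cone of $\mathcal K$, and fix $u_0\in U$. Then $\max_{u\in U}\langle g,u\rangle\ge\operatorname{dist}(g,\mathcal K)-|\langle g,u_0\rangle|$. The distance is 1-Lipschitz in $g$, so its variance is at most one. Hence $\omega(U)\ge(1-o(1))\sqrt{N_2}$.

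By (A.2), w.h.p. every $v\ne0$ has $\langle X_{\tilde S}'v,u\rangle>0$ for some $u\in U$. So $X_{\tilde S}'v\notin\mathcal K$. ∎

### A.7 Proof of Theorems 3.1 and 3.2

*Theorem 3.1(a).* Choose $G$ with $h(G)=h$. Then $\|\beta_G\|_\infty\le h$, while Condition B gives $\|\beta_G\|\ge c\sqrt\ell\,h$. Apply Lemma 4.3 with $J=G$.

*Theorem 3.1(b).* Put $\gamma=\epsilon/10$, $\gamma'=\gamma\kappa/4$ and $t_0=(1+\gamma')\sqrt{2L}$. The function $t(\lambda)=\lambda\sqrt n/\tau(\lambda)$ is continuous, and
$$t((1-\gamma)h)\ge(1-\gamma)\sqrt{(1+\epsilon)2L}>t_0.$$
If $t(\lambda)=t_0$ somewhere in $(0,(1-\gamma)h]$, choose that $\lambda$. Otherwise $t>t_0$ on the whole interval, and we choose $\lambda$ in it with $2\lambda\le\min_{j\in S}|\beta_j|$. In both cases Lemma 4.4 applies, with a smaller $\epsilon$.

We claim that each relevant group has an index $i\ge\ell$ with $\beta_{G,(i)}>0$ and
$$\beta_{G,(i)}+\nu\sqrt{2\log i}\ge(1+\gamma')\lambda.$$
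In the second case, take $i=\ell$. In the first case, take $i$ from Condition B. The left side divided by $\lambda$ is then at least $(1+\gamma)(1-a_i)+a_i/(1+\gamma')\ge1+\gamma'$.

Put $x=\sqrt{2\log i}-\gamma't/2$. Among the $i$ largest coefficients of $G$, each one with $g_j\operatorname{sgn}\beta_j\ge x$ has $|\hat\beta^{(l)}_j|\ge\gamma'\lambda/3$, by Lemma 4.4. The number of these is binomial with mean $i\bar\Phi(x)$.

If $x\le0$, this mean is at least $\ell/2$. If $x>0$, then $\log i\ge x^2/2+\gamma'^2t^2/8$, and the mean is at least $p^c$. By Chernoff's bound, the count is below $\ell/4$ with probability at most $e^{-\ell/16}$. So w.h.p. every relevant group contains at least $\ell/4$ such covariates, and
$$\|\hat\beta^{(l)}_G\|\ge c\lambda\log p.\tag{A.11}$$

A selected covariate outside $\tilde S$ must have $|g_j|\ge(1-o(1))t\ge\sqrt{2L}$. The expected number of indices with $|g_j|\ge\sqrt{2L}$ in a group is at most $dn/p\le p^{-\kappa}$. The probability that some group has $\lceil2/\kappa\rceil$ of them is therefore at most $q/p^2$. Each of these selected coefficients is at most $\nu\|g\|_\infty+o(\lambda)\le C\lambda$ in magnitude. Thus all irrelevant groups have $\|\hat\beta^{(l)}_G\|\le C\lambda$, which proves (3.1).

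*Theorem 3.1(c).* Apply Lemma 4.5(a).

*Theorem 3.2.* Under Condition C, signed permutations of the columns show that $\|\hat\beta^{(l)}_G\|$ has the same law for all relevant $G$. Lemma 4.4(b) and (A.11) then give $w^+_{\tilde S}/w^-_{\tilde S}\le1+C/\log p$. Lemma 4.5(b) proves the positive statement. The negative statement follows from Theorem 3.1(a) when $N_1\ge N_2$, and from Lemma 4.5(c) otherwise. ∎

### A.8 Proof of Corollaries 3.3 and 3.4

If $n<s$, no weights recover $\beta$, because the objective is locally linear along a kernel vector supported in $S$. So assume $n\ge s$.

Taking $\theta=\sqrt{2\log d}$ shows that $N_2=O(s\log p)$. All the sample sizes considered are therefore $O(s\log p)$. Condition A holds with a smaller $\kappa$, and $L\sim\log(p/s)$.

*Corollary 3.3(i).* Let $b$ be the common magnitude. Then $h=b/(1-a_m)$ and $\tau^2(h)=sb^2$, so $N_1=2s(\sqrt L-\sqrt{\log m})^2$. Conditions B and C hold, and Theorem 3.2 applies.

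*Corollary 3.3(ii).* Put $\Lambda=\log d$ and $h_0^2=2\Lambda/(1-\Lambda/L)$. By Cauchy–Schwarz,
$$\sqrt{1-\Lambda/L}\,\sqrt{1-(\log i)/\Lambda}+a_i\le1.$$
Equivalently, $\sqrt{2\log(d/i)}\le h_0(1-a_i)$. Equality holds at $\log i=\Lambda^2/L$.

Fix a relevant group $G$. Markov's inequality gives
$$P\big(\beta_{G,(i)}^2>2\log(d/i)+4\log\log p\big)\le\log^{-2}p.$$
Take a union bound over $i$ equal to powers of two, and use monotonicity in $i$. This shows that $h(G)\le(1+o(1))h_0$ w.h.p.

Conversely, take $i=\lceil e^{\Lambda^2/L}\rceil$, so that $p^c\le i\le dp^{-c}$. In each relevant group, the number of coefficients with $\beta_j^2>2\log(d/i)-2\log\log p$ is binomial with mean at least $2i$. W.h.p. it is at least $i$ in all relevant groups.

Hence, w.h.p. over $\beta$, Condition B holds and $h\sim h(G)\sim h_0$. Since $h_0\to\infty$, we have $\tau^2(h)\sim s$, and so $N_1\sim s(L/\Lambda-1)$. Apply Theorem 3.1 conditionally on $\beta$.

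*Corollary 3.4(a).* In case (i), each $j\in S$ lies in a set $J\subset S\cap G$ of size $\lceil\log p\rceil$, which has $h(J)\sim b$. By Lemma 4.3, the probability that $j$ is ever selected tends to zero. By symmetry and Markov's inequality, w.h.p. only $o(s)$ true covariates are ever selected.

In case (ii), Lemma 4.1 bounds every scaled residual $v$. At any $\lambda$, the number of selected true covariates is at most $\|X_S'v\|^2\le9n\rho^2=o(s)$. Since $\sum_j\beta_j^4=O(s)$ w.h.p., Cauchy–Schwarz shows that they carry a vanishing fraction of $\|\beta\|^2$.

*Corollary 3.4(b).* When $N_2$ determines the threshold, use Lemma 4.5(c). Otherwise, Lemma 4.3 applies to each relevant group separately. By symmetry and Markov's inequality, w.h.p. the relevant groups that are never selected contain a set $F\subset S$ with $|F|=(1-o(1))s$.

Let $w_0$ be the common weight of the groups where the pilot vanishes. If $w_0=\infty$, then $\beta$ is infeasible. If $w_0=0$, more than $n$ covariates are unpenalised, so no minimiser is unique.

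Otherwise, rescale so that $w_0=1$. Optimality of $\beta$ gives a vector $v$ with $X_F'v=\operatorname{sgn}\beta_F$, and with $|X_j'v|\le1$ outside the at most $n$ groups selected by the pilot. By Lemma 4.1, $\|v\|\le\rho$. Also,
$$\|X_F\operatorname{sgn}\beta_F\|\le\|X\operatorname{sgn}\beta\|+3\sqrt{n(s-|F|)}=(1+o(1))\sqrt{ns}.$$
Therefore $|F|=\langle X_F\operatorname{sgn}\beta_F,v\rangle\le(1+o(1))\rho\sqrt{ns}$, which gives $n\ge(1-o(1))2sL/(1+\gamma)^2$. Since $N_1\le2sL$, this is a contradiction for small $\gamma$. ∎

### A.9 Proof of Theorem 5.1

The hypotheses give $n,d\ge p^\kappa$. Since $0\le n-\tau^2(\lambda)\le\sum_j\beta_j^4/\lambda^2$, we have $1-O(1/\log p)\le\nu\le1$. Hence
$$t\ge\lambda\ge\sqrt{2L+2\kappa\log p}\ge\sqrt{2L}+\tfrac\kappa2\sqrt{\log p}.$$
The fourth moment bound also gives $|H|=O(n/\log^2p)$. By Lemma 4.4, $\|\hat z-\beta-g\|_\infty\le C/\lambda$ w.h.p.

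Selection in an irrelevant group requires $|g_j|\ge\lambda-C/\lambda$, which has probability $O(1/d)$. So w.h.p. each irrelevant group has $O(\log p)$ selected coefficients, each of size $O(\sqrt{\log p})$. Its fitted norm is $O(\log p)$.

In a relevant group, count the indices with $|\beta_j|\ge\kappa$ and $g_j\operatorname{sgn}\beta_j\ge\lambda-\kappa/2$. This count is binomial with mean at least $\kappa d\,\bar\Phi(\lambda-\kappa/2)\ge e^{\kappa\lambda/3}$. Each such index has $|\hat\beta^{(l)}_j|\ge\kappa/3$. By Chernoff's bound, w.h.p. every relevant group has fitted norm at least $ce^{\kappa\lambda/6}$, which exceeds every power of $\log p$.

This proves (3.1), and Lemma 4.5(a) gives the rest. ∎
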